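# A short proof of the four-way bound for the conditional game

Claude

*Autonomous unpublished manuscript*

**Abstract**

Eaton's conditional game compares two approximate inference algorithms without using exact marginals. Its main guarantee is that an approximation with total log-error at most δ scores at least ε − 5δ against one that has a marginal with log-error at least ε. We prove this with a single chain of three inequalities, using no auxiliary theorem and no division into cases. We also show that the constant 5 cannot be reduced.

## 1 INTRODUCTION

When two inference algorithms disagree about a large model, the true answer is usually too expensive to consult. Eaton [1] proposed settling the matter by play. One algorithm announces marginals, the other fixes variables where it thinks those marginals are most wrong, and four such games are combined into a score. The main theorem of [1] says that a sufficiently accurate player wins.

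This paper gives a short explanation of that theorem. Think of the log-ratio of the two approximations as a height on the game tree. One game climbs and another descends, and up to a small error the score is the difference between their final heights. This difference is at least as large as any disagreement between the players at the start.

## 2 BACKGROUND

The game, the score and the bound are due to Eaton [1, Theorem 3], whose proof is the only earlier one we know. (We have not consulted the text of the accompanying discussion by Conitzer [2].) That proof estimates the game values separately, in three parts. The first part appeals to an earlier theorem, and the other two expand game values into sums over turns. It also splits into two cases according to the sign of the large marginal error, and leaves one of them to a modification of the argument.

We keep three of Eaton's ideas: normalization determines the sign of a greedy step, the first turn exposes the large error, and the accurate approximation can stand in for the truth. The simplification is to make this last substitution once for the whole score, and to recognize what remains as the length of an interval.

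Comparing forecasters by the ratio of their products of conditional probabilities is standard in Dawid's prequential approach [3]. That outcomes can always be chosen to move such a ratio monotonically is a basic fact about martingales, familiar from Ville [4] and from Shafer and Vovk [5]. Our proofs assume no result from any of these works.

## 3 THE CONDITIONAL GAME

The model is a distribution on $n$ variables, each with finitely many values, given by strictly positive factors:

$$P(x)=\frac1Z\prod_\alpha\psi_\alpha(x_\alpha).$$

A *move* assigns a value to a variable that is still free. A *history* $h=(u_1,\dots,u_t)$ is a sequence of moves, and it is a *play* if $t=n$. We identify an opening move with the corresponding history of length one.

An *approximation* $A$ supplies, after each history $h$, a probability distribution for every free variable. Write $A(u\mid h)$ for the probability it gives to the move $u$, and put

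$$A(h)=\prod_{s=1}^{t}A(u_s\mid u_1,\dots,u_{s-1}),\qquad A(\emptyset)=1.$$

These marginals need not come from a joint distribution, so $A(h)$ may depend on the order of the moves. For the exact conditionals, the chain rule shows that $P(h)$ is the probability of the assignment made by $h$.

### 3.1 Players and values

On each turn the marginal player (MP) announces marginals from an approximation $A$, and the conditional player (CP) makes a move. If the resulting play $h$ produces the assignment $x^*$, the value of the game is

$$V=\log\frac{A(h)}{\prod_\alpha\psi_\alpha(x^*_\alpha)}=\log\frac{A(h)}{P(h)}-\log Z. \tag{1}$$

CP holds a second approximation $B$ and chooses both variable and value greedily, as in [1, equation 12]. We write $V^+(A,B)$ for the value when CP always takes an available move maximizing $A(u\mid h)/B(u\mid h)$, and $V^-(A,B)$ for the value when CP always minimizes this ratio. Ties may be broken arbitrarily, and differently in different games.

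### 3.2 The bound

Eaton's four-way score, with its terms grouped according to who plays MP, is

$$S_4(R,Q)=\big[V^+(Q,R)-V^-(Q,R)\big]-\big[V^+(R,Q)-V^-(R,Q)\big]. \tag{2}$$

**Theorem 1** (Eaton [1, Theorem 3])**.** *Let $Q$ and $R$ be approximations to $P$. Suppose that every history $(u_1,\dots,u_t)$ satisfies*

$$\sum_{s=1}^{t}\left|\log\frac{R(u_s\mid u_1,\dots,u_{s-1})}{P(u_s\mid u_1,\dots,u_{s-1})}\right|\le\delta, \tag{3}$$

*and that some opening move $u$ satisfies*

$$\left|\log\frac{Q(u)}{P(u)}\right|\ge\epsilon. \tag{4}$$

*Then $S_4(R,Q)\ge\epsilon-5\delta$.*

*Proof.* Put $L(h)=\log\big(Q(h)/R(h)\big)$, and let $a$ and $b$ be the plays giving $V^+(Q,R)$ and $V^-(Q,R)$. The ratio of two probability distributions is somewhere at least 1 and somewhere at most 1, so $L$ never falls along $a$ and never rises along $b$. Moreover, $a$ begins with an opening move of largest $L$, and $b$ with one of smallest $L$. The interval $[L(b),L(a)]$ therefore contains both $L(\emptyset)=0$ and $L(u)$.

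By (3), $\log R(h)$ is within $\delta$ of $\log P(h)$ for every $h$. Replacing $P$ by $R$ in the four values (1) turns the first bracket of (2) into $L(a)-L(b)$ and the second into $0$. Hence

$$S_4(R,Q)\;\ge\;L(a)-L(b)-4\delta\;\ge\;|L(u)|-4\delta\;\ge\;\epsilon-5\delta,$$

where the last step makes the same replacement in (4). □

Thus the constant 5 counts the places where $R$ stands in for $P$: four plays and one opening move.

The proof allows zero probabilities, with $\log0=-\infty$. Condition (3) makes $R$ positive, and $L(a)\ge0$, so the only value in (2) that can be infinite is $V^-(Q,R)=-\infty$. In that event the score is $+\infty$.

### 3.3 Consequences of the proof

We used (3) only to obtain $|\log(R(h)/P(h))|\le\delta$ for histories of length $1$ and $n$. The theorem therefore holds under this weaker assumption, which lets errors on different turns cancel.

The first paragraph of the proof also gives Eaton's results on exact play. Taking $R=P$, it shows that

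$$V^-(Q,P)+\log Z=L(b)\le\min_u\log\frac{Q(u)}{P(u)}\le0,$$

where $u$ ranges over opening moves. This is [1, Theorem 2]. By (1), an exact MP obtains $-\log Z$ against every opponent, so exact inference is a minimax strategy for an MP who maximizes $V$.

## 4 AN EXTREMAL EXAMPLE

The short argument loses nothing in the constant, because all five replacements can go against $R$ at once.

**Theorem 2.** *For any $\epsilon\ge\delta>0$ and $\eta>0$, there are a model with one four-valued variable and approximations $Q,R$ satisfying (3) and (4) such that $S_4(R,Q)=\epsilon-5\delta+2\eta$.*

*Proof.* Let $P=(p,p,p,1-3p)$, with the single factor $\psi=P$, so that $Z=1$. Define $Q$ and $R$ on the first three states by Table 1, and give the remaining mass of each to state 4.

| state | $\log(R/P)$ | $\log(Q/P)$ | $L=\log(Q/R)$ |
|---|---|---|---|
| 1 | $\delta$ | $\epsilon$ | $\epsilon-\delta$ |
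| 2 | $-\delta$ | $\epsilon-2\delta+\eta$ | $\epsilon-\delta+\eta$ |
| 3 | $\delta$ | $\delta-\eta$ | $-\eta$ |

Table 1: Log-ratios on the three rare states

As $p\to0$, all three distributions give state 4 a probability tending to 1. Fix $p>0$ small enough that these probabilities are positive, $|\log(R(4)/P(4))|\le\delta$ and $|L(4)|<\eta$. Then (3) holds, and state 1 satisfies (4). The unique maximizer of $L$ is state 2 and the unique minimizer is state 3. Consequently

$$V^+(Q,R)=\epsilon-2\delta+\eta,\quad V^-(Q,R)=\delta-\eta,\quad V^+(R,Q)=\delta,\quad V^-(R,Q)=-\delta.$$

Substituting in (2) gives the stated score. □

In particular, whenever $\delta\le\epsilon<5\delta$, the hypotheses allow $R$ to lose.

## 5 DISCUSSION AND FUTURE WORK

Our proof differs from the original in three ways. One substitution takes the place of the three separate estimates. The case distinction disappears, since an interval containing $0$ and $L(u)$ has length at least $|L(u)|$ whatever the sign of $L(u)$. Finally, no preliminary bound on game values is needed.

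The last change also avoids a small, easily repaired mismatch in the original argument. The preliminary bound [1, Theorem 1] sums the *largest* error over the values of the variable at each turn, whereas (3) sums the errors of the moves actually made. These can differ by a factor close to $n$. For example, take independent bits with $P(x_i=1)=p$, and let $R$ report $2p$ until some bit has been set to 1 and be exact afterwards. Then (3) holds with $\delta\to\log2$ as $p\to0$, while the largest errors along an all-zero play sum to at least $n\log2$.

By Theorem 2, a better constant would require further assumptions or a different score. One possible source of improvement is that our bound on $L(a)-L(b)$ uses only the opening turn, although every later turn can lengthen the interval. It would be useful to identify classes of algorithms whose disagreement persists under conditioning, so that this length grows with $n$.
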